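# Sharp Identifiability Bounds and Learning Complexity for Lipschitz and Hölder ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Bölcskei bounded the Hausdorff distance between the solution sets of two Lipschitz ODEs from below by the squared distance between their right-hand sides, and left sharp bounds as an open problem. We solve this problem. The exponent 2 is optimal, and for first-order equations with initial values in a ball we find the optimal asymptotic constant. For equations of any order $m$, dimension $d$ and smoothness $s>0$, with solutions compared through $j<m$ derivatives, the optimal exponent is $1+(m-j)/s$. We then determine the metric entropy of Lipschitz ODEs up to constant factors. It is $\epsilon^{-d}$ for first-order equations, $\epsilon^{-1}\log^{5/2}(1/\epsilon)$ for scalar second-order equations, and $\epsilon^{1-md}$ in all other cases. Finally, we show that the number of trajectories needed to learn an individual equation is given by an integral of its inverse speed.

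## 1 Introduction

How well do the solutions of $x^{(m)}=f(x,\dot x,\dots,x^{(m-1)})$, $x(t)\in\mathbb R^d$, determine $f$? Pan and Bölcskei [1] study this question through the Hausdorff distance $\rho(f,g)$ between the solution sets of two equations. Their main nonlinear result [1, Theorems 4.2 and 4.4] gives, for Lipschitz right-hand sides,
$$\|f-g\|_I^2\lesssim\rho(f,g)\lesssim\|f-g\|_{\widehat I}.$$
Here $I$ is the set of initial states and $\widehat I$ is a larger ball. Their experiments suggested that the exponent 2 could be lowered, and they asked for sharp bounds [1, Section 4.5.2]. The gap between the exponents 1 and 2 also limits their estimates of metric entropy and sample complexity.

Theorem 4.1 answers the question. It identifies $\rho(f,g)$, up to constants, with a seminorm of $f-g$, and gives the order of the worst identification error at a given equation. For first-order equations with $\operatorname{Lip}(f)\le L$, $|f(0)|\le K$ and initial values in the ball of radius $D$, it yields
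$$\sup_{\rho(f,g)\le\delta}\|f-g\|_I=(1+o(1))\sqrt{\kappa_dL(K+LD)\,\delta}\qquad(\delta\to0),$$
where $\kappa_1=4$ and $\kappa_d=8$ for $d\ge2$. Theorem 4.2 gives the optimal exponent for every Hölder class, improving both Hölder exponents of [1]. Theorems 5.1 and 5.2 give the exact orders of the metric entropy and the sample complexity of Lipschitz ODEs. Table 1 compares the results.

| Quantity | Setting | In [1] | Here (all sharp) |
|---|---|---|---|
| Exponent in the lower bound | Lipschitz | $2$, optimality open | $2$, best constant for $m=1$ |
| | $s<1$ | $(1+s)/s^2$, for $m=d=1$ | $1+1/s$, all $m,d$ |
| | $s>1$ | $2$, for $m=d=1$ | $1+1/s$, all $m,d$ |
| | $j<m-1$ derivatives observed | none | $1+(m-j)/s$ |
| Metric entropy | $m=1$ | $\epsilon^{-\Theta(1)}$, for $d=1$ | $\epsilon^{-d}$ |
| | $m=2$, $d=1$ | none | $\epsilon^{-1}\log^{5/2}(1/\epsilon)$ |
| | $m\ge2$, $md\ge3$ | none | $\epsilon^{1-md}$ |
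| Trajectories | $m=1$ | $O(\epsilon^{-2d})$ | $\epsilon^{1-d}\int_I(\lvert f\rvert+\epsilon)^{-1}$ |
| Measurements | $m=1$ | $O(\epsilon^{-2d-2})$ | $\epsilon^{-d}$ |

*Table 1: Identification and complexity bounds.*

*Organization of the paper.* Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the identification results and Section 5 the complexity results. The longer proofs are in the appendices.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\|h\|_A=\sup_A|h|$ and $u_+=\max\{u,0\}$. Logarithms are to base 2, and $\mathbf e$ is a fixed unit vector in $\mathbb R^d$. Positive constants $c,C$ may change from line to line. They depend only on the parameters of the class, the horizon $T$ and the set $I$. The same holds for the constants implicit in $\lesssim$ and $\asymp$. The $\epsilon$-covering number of $\mathcal F$ in a pseudometric $\rho$ is $N(\epsilon;\mathcal F,\rho)$.

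## 2 Related literature

The setting is that of [1], and the integral inequality (4) below is essentially contained in the proof of [1, Lemma 4.6]. Zhu and Mirzaei [6] bound covering numbers of the union of the solution sets of a class of ODEs. Here, as in [1], each solution set is one point of the space to be covered.

Estimation of a vector field from trajectories with random noise is studied by Schötz [2], Schötz and Siebel [3], and Henneuse [4]. Yuan and Liu [5] bound the observation budget for Lipschitz fields in mean square, using perturbations whose effect disappears once a trajectory leaves a small cell. The trajectory count in Theorem 5.2 is of a different kind, since it is optimal for individual equations under bounded errors.

Two ideas from [3] are used below.

- The proof of [3, Theorem 3.6] conjugates a constant first-order field by a diffeomorphism close to the identity. The Hausdorff distance is not considered there, but that example can be used to obtain the optimality statement of Theorem 4.2 for $m=1$, $s\ge1$. Lemma 4.5 is a localized version of the construction that preserves the form of an $m$-th order equation.
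- A field cannot be recovered away from the observed trajectories. This is the starting point of the lower bound on the number of trajectories in Theorem 5.2.

We also use several classical devices: the Grönwall estimate behind the averaging principle, Landau–Kolmogorov interpolation, Whitney decompositions and chaining. The one deep external result is Temlyakov's entropy estimate for functions with bounded mixed derivative [8], which continues work of Kuelbs and Li [10] and Talagrand [11]. It is stated in Appendix A.

## 3 Problem setup

### 3.1 Classes of ordinary differential equations

Fix $m,d\ge1$ and $L,K,T>0$, and put $n=md$. In terms of the state $y=(y_0,\dots,y_{m-1})=(x,\dots,x^{(m-1)})\in\mathbb R^n$, the equation $x^{(m)}=f(y)$ reads
$$\dot y=F(y),\qquad F(y)=(y_1,\dots,y_{m-1},f(y)).$$
We call $y(\cdot)$ a *trajectory* of $f$, and $|F|$ the *speed*. The fields belonging to $g$ and $f_0$ are denoted by $G$ and $F_0$. Note that $|F-G|=|f-g|$.

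**Definition 3.1.** Let $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. The class $\mathcal H^s$ consists of all $f\in C^k(\mathbb R^n,\mathbb R^d)$ with
$$\|\nabla^kf(y)-\nabla^kf(z)\|\le L|y-z|^\alpha\quad\text{for all }y,z,\qquad\sum_{i\le k}\|\nabla^if(0)\|\le K.$$
The Lipschitz class is $\mathcal L=\mathcal H^1$. We write $\mathcal L_{1/2}$ for the Lipschitz class with parameters $L/2$ and $K/2$.

For $f\in\mathcal L$, the field $F$ is $\Lambda$-Lipschitz, where $\Lambda=L$ if $m=1$ and $\Lambda=\sqrt{1+L^2}$ otherwise. Let $\phi_f^t$ be its flow. Grönwall's inequality gives, for $t\in\mathbb R$,
$$|\phi_f^ty-\phi_f^tz|\le e^{\Lambda|t|}|y-z|,\qquad e^{-\Lambda|t|}|F(y)|\le|F(\phi_f^ty)|\le e^{\Lambda|t|}|F(y)|.\tag{1}$$
By integration,
$$|\phi_f^ty-y|\le|t|e^{\Lambda|t|}|F(y)|,\qquad|\phi_f^ty-y-tF(y)|\le\tfrac12\Lambda t^2e^{\Lambda|t|}|F(y)|.\tag{2}$$
In particular,
$$|\phi_f^ty-y|\ge\tfrac12|t|\,|F(y)|\qquad\text{for }|t|\le\tau:=\tfrac12\min\{T,1/\Lambda\}.\tag{3}$$

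### 3.2 Hausdorff distances between equations

Let $I\subset\mathbb R^n$ be nonempty and compact. The *behavior* of $f$ is the set of solutions $x$ on $[0,T]$ with initial state in $I$. For $s\le1$, every initial state has a solution on $[0,T]$, though it need not be unique. For $s>1$, we consider only those $f$ for which this holds at every initial state in $I$.

**Definition 3.2.** For $0\le j<m$, let $\rho_j(f,g)$ be the Hausdorff distance between the behaviors of $f$ and $g$ in the norm $\sup_{0\le t\le T}|(x,\dots,x^{(j)})(t)|$. Put $\rho=\rho_{m-1}$.

The distance $\rho$ equals that of [1] for $m=1$, and agrees with it within a factor $m$ in general. For $f,g\in\mathcal L$ we also use the reachable set $R_f=\{\phi_f^ty:y\in I,\ 0\le t\le T\}$ and the quantities
$$\rho^*(f,g)=\sup_{y\in I,\,0\le t\le T}|\phi_f^ty-\phi_g^ty|,\qquad[h]_f=\sup_{y\in I,\,0\le t\le T}\Big|\int_0^th(\phi_f^uy)\,du\Big|.$$

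## 4 Sharp identification results

### 4.1 Lipschitz ODEs

The Hausdorff distance depends, up to constants, only on the integrals of $f-g$ along trajectories.

**Lemma 4.1 (Two-sided bound).** *Let $f,g\in\mathcal L$. For every $y\in I$ and every interval $J\subset[0,T]$ of length $t$,*
$$\Big|\int_J(f-g)(\phi_f^uy)\,du\Big|\le(2+\Lambda t)\rho(f,g).\tag{4}$$
*Moreover, $(2+\Lambda T)^{-1}[f-g]_f\le\rho(f,g)\le\rho^*(f,g)\le e^{\Lambda T}[f-g]_f$.*

*Proof.* For trajectories $y$ of $f$ and $\tilde y$ of $g$, and $J=[t_1,t_2]$,
$$\int_J(F-G)(y)\,du=(y-\tilde y)(t_2)-(y-\tilde y)(t_1)-\int_J\big(G(y)-G(\tilde y)\big)du.\tag{5}$$
The right side has norm at most $(2+\Lambda t)\sup|y-\tilde y|$. Taking the infimum over $\tilde y$ starting in $I$ proves (4), and hence the first inequality of the chain. The second is immediate. For the third, take $\tilde y(0)=y(0)$ and $t_1=0$ in (5) and apply Grönwall's inequality. ∎

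**Lemma 4.2 (Lower bound).** *Let $f,g\in\mathcal L$, $y\in R_f$ and $\eta=|f(y)-g(y)|$. For $0<t\le\tau$,*
$$(2+\Lambda t)\rho(f,g)\ge\eta t-L|F(y)|t^2e^{\Lambda t}.\tag{6}$$
*Consequently, with the second entry read as $\infty$ if $F(y)=0$,*
$$\rho(f,g)\ge\frac15\min\Big\{\tau\eta,\ \frac{\eta^2}{4L|F(y)|}\Big\}.\tag{7}$$

*Proof.* Some trajectory from $I$ visits $y$ at a time $t_0\in[0,T]$. Since $t\le T/2$, one of $[t_0,t_0+t]$ and $[t_0-t,t_0]$ lies in $[0,T]$. Apply (4) to this interval. The function $f-g$ is $2L$-Lipschitz, so by (2) the integrand at time $t_0+u$ differs from $(f-g)(y)$ by at most $2L|u|e^{\Lambda t}|F(y)|$. This proves (6).

For (7), take $t=\min\{\tau,\eta/(4L|F(y)|)\}$ and use $e^{\Lambda t}\le2$ and $2+\Lambda t\le5/2$. ∎

The bound (7) is attained, up to constants, by the tent functions
$$h_{z,r}(y)=\tfrac L2\,(r-|y-z|)_+\,\mathbf e.$$

**Lemma 4.3 (Attainment).** *Let $f\in\mathcal L_{1/2}$, $z\in I$ and $0<r\le K/L$. Then $f+h_{z,r}\in\mathcal L$ and*
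$$\rho(f,f+h_{z,r})\le Cr\min\{1,r/|F(z)|\}.$$

*Proof.* Membership in $\mathcal L$ is clear. Put $V=|F(z)|$. By Lemma 4.1, it suffices to show that during $[0,T]$ a trajectory of $f$ spends time at most $C\min\{1,r/V\}$ in $B(z,r)$. This is trivial if $V\le2\Lambda r$.

Otherwise $|F|\ge V/2$ on the ball. By (3), two visiting times that differ by at most $\tau$ then differ by at most $8r/V$. The total time is therefore at most $\min\{T,8\lceil T/\tau\rceil r/V\}$. ∎

These lemmas lead to the main result for Lipschitz ODEs.

**Theorem 4.1.**

*(i) For all $f,g\in\mathcal L$, we have $\rho(f,g)\asymp[f-g]_f$ and*
$$c\|f-g\|_{R_f}^2\le\rho(f,g)\le Te^{\Lambda T}\|f-g\|_{R_f}.$$

*(ii) Uniformly in $f\in\mathcal L_{1/2}$ and $0<\delta\le1$,*
$$\sup\{\|f-g\|_I:\ g\in\mathcal L,\ \rho(f,g)\le\delta\}\asymp\delta+\sqrt{\|F\|_I\,\delta}.$$

*(iii) Let $m=1$ and $I=B(0,D)$ with $D>0$. Put $\kappa_1=4$ and $\kappa_d=8$ for $d\ge2$. As $\delta\to0$,*
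$$\sup\{\|f-g\|_I:\ f,g\in\mathcal L,\ \rho(f,g)\le\delta\}=(1+o(1))\sqrt{\kappa_dL(K+LD)\,\delta}.$$

*Proof.* Part (i) follows from Lemmas 4.1 and 4.2, because $|F|$ and $|f-g|$ are at most $C$ on $R_f$.

The upper bound in (ii) is (7). For the lower bound, choose $z\in I$ with $|F(z)|=\|F\|_I$ and apply Lemma 4.3 with $r=c\max\{\delta,\sqrt{\|F\|_I\delta}\}$. For small $c$ this gives $\rho(f,f+h_{z,r})\le\delta$, while $\|h_{z,r}\|_I=Lr/2$.

Part (iii) is proved in Appendix B.1. ∎

By (ii), the exponent 2 cannot be lowered at any $f\in\mathcal L_{1/2}$, unless every point of $I$ is an equilibrium. The extremal pairs in (iii) are ReLU networks with two hidden neurons. They therefore belong to the architecture that was sampled at random in the experiments of [1].

**Remark 4.1.** The constant in (iii) does not depend on $T$. For comparison, the term $DLTe^{LT}$ in the explicit constant of [1, Lemma 4.6] should read $DLe^{LT}$, as it arises from bounding $D(e^{Lt}-1)/t$. This does not affect the theorems of [1].

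### 4.2 Hölder ODEs of arbitrary order and dimension

The next lemma requires neither uniqueness of solutions nor any regularity of $I$.

**Lemma 4.4 (Lower bound).** *For $s>0$, $0\le j<m$ and $f,g\in\mathcal H^s$,*
$$\|f-g\|_I\le C\rho_j(f,g)^{s/(m-j+s)}.$$

*Proof.* Fix a ball containing the 1-neighborhood of $I$. On this ball, the derivatives of $F$ of order at most $k$ are bounded and $\alpha$-Hölder, uniformly over $\mathcal H^s$. Hence there is $T_0\in(0,\min\{1,T\}]$, independent of $f$, such that all trajectories from $I$ stay in the ball during $[0,T_0]$. Differentiating $\dot y=F(y)$ expresses $y^{(k+1)}$ as a polynomial in these derivatives, evaluated at $y$. Since $y$ is $C$-Lipschitz, $x^{(m+k)}$ is $\alpha$-Hölder on $[0,T_0]$ with constant $C$. The same holds for the solutions of $g$.

Put $q=m-j$. Since $\|f-g\|_I\le C$, we may assume $\rho_j(f,g)<T_0^{q+s}$. Take any $t\le T_0$ with $t^{q+s}>\rho_j(f,g)$. Given $y\in I$, choose a solution $x$ of $f$ with initial state $y$. There is a solution $\tilde x$ of $g$, with initial state $\tilde y\in I$, such that
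$$|(x-\tilde x)^{(l)}|\le t^{q+s}\quad\text{on }[0,T]\text{ for all }l\le j.$$

Let $u=(x-\tilde x)^{(j)}$. Its derivative of order $q+k$ is $\alpha$-Hölder with constant $C$. Thus its Taylor polynomial of degree $q+k$ at $0$ is bounded by $Ct^{q+s}$ on $[0,t]$. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of this degree to get
$$|u^{(i)}(0)|\le Ct^{q+s-i},\qquad0\le i\le q.$$
The last two displays give $|y-\tilde y|\le Ct^{s+1}$ and $|f(y)-g(\tilde y)|=|u^{(q)}(0)|\le Ct^s$. Therefore
$$|f(y)-g(y)|\le Ct^s+Ct^{(s+1)\min\{s,1\}}\le Ct^s.$$
Finally, let $t^{q+s}$ decrease to $\rho_j(f,g)$. ∎

To prove optimality, we deform the solutions first and read off the equation afterwards.

**Lemma 4.5 (Deformation).** *Let $f_0$ be constant and $X=F_0\cdot\nabla$. Let $\psi\in C_c^\infty(\mathbb R^n)$ satisfy $|\nabla X^i\psi|\le1/(2m)$ for $0\le i<m$. Then*
$$\Theta(y)=y+\big(\psi(y)\mathbf e,\ X\psi(y)\mathbf e,\ \dots,\ X^{m-1}\psi(y)\mathbf e\big)$$
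*is a diffeomorphism with 2-Lipschitz inverse, and it maps every set containing $\operatorname{supp}\psi$ onto itself. The equation with right-hand side*
$$g_\psi=f_0+\big((X^m\psi)\circ\Theta^{-1}\big)\mathbf e$$
*has the flow $\Theta\circ\phi_{f_0}^t\circ\Theta^{-1}$.*

*Proof.* The map $\Theta-\mathrm{id}$ is smooth, $\frac12$-Lipschitz and zero outside $\operatorname{supp}\psi$. This gives the assertions about $\Theta$.

Let $x$ solve $x^{(m)}=f_0$, with state $y$. Then $\tilde x=x+\psi(y)\mathbf e$ satisfies $\tilde x^{(i)}=x^{(i)}+X^i\psi(y)\mathbf e$. So the state of $\tilde x$ is $\Theta(y)$, and $\tilde x^{(m)}=g_\psi(\Theta(y))$. As $g_\psi$ is Lipschitz and $\Theta$ is onto, these are all the solutions. ∎

**Lemma 4.6 (Attainment).** *Let $f_0=\frac K2\mathbf e$, $0<r\le1$ and $B(z,r)\subset I$. There is $\psi$ as in Lemma 4.5, supported in $B(z,r)$, such that $g_\psi\in\mathcal H^s$ and*
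$$\|g_\psi-f_0\|_I\ge cr^s,\qquad\rho_j(f_0,g_\psi)\le Cr^{m-j+s}\quad(0\le j<m).$$

*Proof.* Put $v=F_0(z)/|F_0(z)|$. Let $\beta(\xi)$ be $\langle v,\xi\rangle^m/m!$ times a fixed smooth cutoff that is supported in the unit ball and equals 1 near 0. For a small constant $a>0$, define $\psi(z+r\xi)=ar^{m+s}\beta(\xi)$. Then
$$X^i\psi(z+r\xi)=ar^{m+s-i}\beta_i(\xi),\qquad\beta_i=\big(F_0(z+r\xi)\cdot\nabla_\xi\big)^i\beta.\tag{8}$$
Since $F_0$ is affine, $\beta_0,\dots,\beta_m$ are bounded in $C^{k+1}$, uniformly in $r$ and $z$. All derivatives of $\beta$ of order less than $m$ vanish at 0, so $\beta_m(0)=|F_0(z)|^m\ge(K/2)^m$.

Lemma 4.5 applies for small $a$. In the variable $\xi$, the map $\Theta$ becomes
$$\tilde\Theta(\xi)=\xi+a\big(r^{m+s-i-1}\beta_i(\xi)\mathbf e\big)_{0\le i<m},$$
which is within $Ca$ of the identity in $C^{k+1}$. Hence $\gamma=\beta_m\circ\tilde\Theta^{-1}$ is supported in the unit ball and bounded in $C^{k+1}$, and
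$$g_\psi(z+r\xi)=f_0+ar^s\gamma(\xi)\mathbf e.$$
The derivatives of $g_\psi-f_0$ up to order $k$, and the $\alpha$-Hölder constant of the $k$-th derivative, are therefore at most $Ca$. Thus $g_\psi\in\mathcal H^s$ once $a$ is fixed small enough. Also $\|g_\psi-f_0\|_I\ge a(K/2)^mr^s$.

Finally, $\Theta(I)=I$, so $y(\cdot)\mapsto\Theta(y(\cdot))$ is a bijection between the trajectories of $f_0$ and of $g_\psi$ that start in $I$. By (8), it changes $(x,\dots,x^{(j)})$ by at most $Cr^{m+s-j}$. ∎

Combining Lemma 4.4 with Lemma 4.6 for $r=c\delta^{1/(m-j+s)}$ gives the following theorem.

**Theorem 4.2.** *Let $m,d\ge1$, $s>0$ and $0\le j<m$. For all $f,g\in\mathcal H^s$,*
$$\rho_j(f,g)\ge c\,\|f-g\|_I^{\,1+(m-j)/s}.$$
*If $I$ has nonempty interior, the exponent is optimal. More precisely, for small $\delta$,*
$$\sup\{\|f-g\|_I:\ f,g\in\mathcal H^s,\ \rho_j(f,g)\le\delta\}\asymp\delta^{s/(m-j+s)}.$$

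The case $j=0$ shows that positions alone determine a higher-order equation stably. This is consistent with [1, Example 4.1], where the coefficients leave every fixed class.

## 5 Complexity of learning Lipschitz ODEs

In this section $I=[-D,D]^n$ with $D>0$, and $\epsilon>0$ is small. Since both exponents in Theorem 4.1(i) occur, comparison with the uniform norm does not determine the complexity. Instead we describe an equation by the trajectories that start on a system of cross-sections, spaced in proportion to
$$w(y)=|F(y)|+\epsilon.$$
For a closed dyadic subcube $Q$ of $I$, let $c_Q$ be its center and $\ell_Q$ its side length.

**Lemma 5.1 (Cross-sections).** *There is a constant $\theta>0$ with the following property. Let $f\in\mathcal L$, and let numbers $\hat w_Q\in[\frac12w(c_Q),2w(c_Q)]$ be given. Starting from $I$, split a cube $Q$ into its $2^n$ children whenever $\ell_Q>\theta\hat w_Q$. This produces a finite partition $\mathcal P$ such that, for $y\in Q\in\mathcal P$:*

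*(a) $\ell_Q\asymp w(y)$;*

*(b) $|y-\phi_f^tz|\le\epsilon$ for some $z\in\partial Q$ and $t\in[0,\tau]$.*

*Proof.* Since $w\le C$ on $I$, we can choose $\theta$ so that $I$ is always split and $16\sqrt n\,\theta<\min\{\tau,1\}$. The process stops because $\hat w_Q\ge\epsilon/2$.

Let $Q\in\mathcal P$, so that $\ell_Q\le2\theta w(c_Q)$. On the parent of $Q$,
$$|w-w(c_Q)|\le2\sqrt n\,\Lambda\ell_Q\le\tfrac12w(c_Q).$$
The parent was split, so $2\ell_Q>\theta w(c_Q)/4$. Thus $\theta w/12\le\ell_Q\le4\theta w$ on $Q$, which is (a).

If $|F(y)|\le\epsilon$, then $\operatorname{diam}Q\le8\sqrt n\,\theta\epsilon\le\epsilon$, and (b) holds with $t=0$. Otherwise $\operatorname{diam}Q\le8\sqrt n\,\theta|F(y)|<\tau|F(y)|/2$. By (3), the backward trajectory of $y$ then meets $\partial Q$ within time $\tau$. ∎

The speed is pointwise smallest for $f=0$, where it equals $|(y_1,\dots,y_{m-1})|$. Integration in these $(m-1)d$ variables gives
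$$\max_{f\in\mathcal L}\int_I\frac{dy}{w(y)}\asymp\begin{cases}\epsilon^{-1},&m=1,\\ \log(1/\epsilon),&m=2,\ d=1,\\ 1,&m\ge2,\ n\ge3.\end{cases}\tag{9}$$

### 5.1 Information-theoretic complexity

For $\lambda\ge1$, put
$$H_1(\lambda)=\lambda^{1/2},\qquad H_2(\lambda)=\lambda\log^{3/2}(2\lambda),\qquad H_n(\lambda)=\lambda^{n-1}\quad(n\ge3).$$
The next two lemmas show that a region whose diameter and speed are both of order $v$ carries about $H_n(v/\epsilon)$ bits.

**Lemma 5.2 (Upper bound).** *For every nonempty $\mathcal F\subset\mathcal L$,*
$$\log N(C\epsilon;\mathcal F,\rho)\le C\sup_{f\in\mathcal F}\int_I\frac{H_n(w/\epsilon)}{w^n}\,dy.$$

*Proof.* See Appendix B.2. ∎

**Lemma 5.3 (Lower bound).** *Fix a constant $f_0$ with $|f_0|<K$ and a sufficiently small $\vartheta>0$. Let $p_i$ be finitely many points with $v_i:=|F_0(p_i)|\ge\epsilon$, such that the balls $B(p_i,2\sqrt n\,\vartheta v_i)$ are disjoint and contained in $I$. Then*
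$$\{g\in\mathcal L:\ \|g-f_0\|_{\mathbb R^n}\le K-|f_0|\}$$
*contains a set $\mathcal G$ that is $c\epsilon$-separated in $\rho$ and satisfies $\log|\mathcal G|\ge c\sum_iH_n(v_i/\epsilon)$. Here $c$ may also depend on $f_0$ and $\vartheta$.*

*Proof.* See Appendix B.3. ∎

**Theorem 5.1.** *As $\epsilon\to0$,*
$$\log N(\epsilon;\mathcal L,\rho)\asymp\begin{cases}\epsilon^{-d},&m=1,\\ \epsilon^{-1}\log^{5/2}(1/\epsilon),&m=2,\ d=1,\\ \epsilon^{1-md},&m\ge2,\ md\ge3.\end{cases}$$
*For fixed $0<\nu<K$, the class $\mathcal L^\nu=\{f\in\mathcal L:|F|\ge\nu\text{ on }I\}$ satisfies $\log N(\epsilon;\mathcal L^\nu,\rho)\asymp H_n(1/\epsilon)$ for all $m$ and $d$.*

*Proof.* All these rates change by bounded factors when $\epsilon$ is multiplied by a constant.

The upper bounds follow from Lemma 5.2. For $m=1$, use $H_n(\lambda)\le C\lambda^n$. For $m\ge2$, the integrand is at most $CH_n(1/\epsilon)/w$, and (9) applies. For $\mathcal L^\nu$, use $w\asymp1$.

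For the lower bound on $\mathcal L^\nu$, apply Lemma 5.3 with $f_0=\frac{K+\nu}2\mathbf e$ and the single point $p=0$. The resulting separated set also gives the lower bound for $\mathcal L$ when $m\ge2$ and $n\ge3$.

For $m=2$ and $d=1$, take $f_0=0$, so that $F_0(x,v)=(v,0)$. Use the points $(x,v)$ with
$$v=2^{-l}D\ge\sqrt\epsilon,\quad l=1,2,\dots,\qquad x\in v\mathbb Z\cap[-D/2,D/2].$$
The balls of radius $v/4$ about these points are disjoint and lie in $I$. Each value of $v$ supplies at least $D/v$ points, and so contributes at least $c\epsilon^{-1}\log^{3/2}(1/\epsilon)$ to the sum in Lemma 5.3. There are $\asymp\log(1/\epsilon)$ values of $v$.

For $m=1$, choose $\asymp\epsilon^{-d}$ disjoint balls $B(z_i,\epsilon)\subset I$ and consider the fields $\sum_i\sigma_ih_{z_i,\epsilon}\in\mathcal L$ with $\sigma_i\in\{0,1\}$. For any two of them, there is a point $z_i$ where one vanishes and the other has norm $L\epsilon/2$. By (7), their distance is at least $\tau L\epsilon/10$. ∎

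The last family is supported in $I$. Hence the compactly supported scalar class of [1, Theorem 5.2] has entropy of order $\epsilon^{-1}$. For $m\ge2$, the entropy of the equations is of strictly smaller order than the entropy $\epsilon^{-md}$ of their right-hand sides in the uniform norm.

### 5.2 Sample complexity

A *learner* is a deterministic procedure that adaptively chooses initial states $y\in I$ and times $t\in[0,T]$. Each *measurement* returns $\phi_f^ty$ with an arbitrary error of norm at most $\sigma$. The number of *trajectories* used is the number of distinct initial states. The learner is *$\epsilon$-accurate* if its output satisfies $\|\hat f-f\|_I\le\epsilon$ for all $f\in\mathcal L$ and all admissible errors. Put
$$S_f(\epsilon)=\epsilon^{1-n}\int_I\frac{dy}{|F(y)|+\epsilon}.$$

**Theorem 5.2.**

*(i) If $\sigma\le c\epsilon^2$, there is an $\epsilon$-accurate learner that uses at most $CS_f(\epsilon)$ trajectories and $C\epsilon^{-n}$ measurements on each $f\in\mathcal L$.*

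*(ii) Given exact data, every $\epsilon$-accurate learner uses at least $cS_f(\epsilon)$ trajectories on each $f\in\mathcal L_{1/2}$.*

*(iii) Every $\epsilon$-accurate learner uses at least $c\epsilon^{-n}$ measurements in the worst case. No such learner exists if $\sigma\ge C\epsilon^2$.*

*Proof.* (i) It suffices to reach accuracy $C\epsilon$ and then rescale $\epsilon$. By (2), a measured difference quotient with step $h\le\tau$ estimates $F(y)$ with error at most
$$\Lambda h|F(y)|+2\sigma/h.\tag{10}$$
Take $h=c_1\epsilon$ with $c_1$ small, and assume $\sigma\le c_1\epsilon^2/8$. Then (10) is at most $\epsilon/2$ on $I$. One trajectory from $c_Q$ therefore provides an admissible $\hat w_Q$. In this way the learner constructs the partition of Lemma 5.1 after examining at most $2|\mathcal P|$ cubes.

For each $Q\in\mathcal P$, start trajectories from an $\epsilon$-net of $\partial Q$ with at most $C(\ell_Q/\epsilon)^{n-1}$ points. Measure them on $[0,\tau]$ with step $h_Q=\tau/\lceil\ell_Q/\epsilon\rceil$. Since $c\epsilon\le\ell_Q\le2D$, we have $h_Q\asymp\epsilon/\ell_Q$. These trajectories have speed at most $C\ell_Q$ by (1) and (a), so (10) is at most $C\epsilon$ along them.

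By (b), every $y\in I$ is within $C\epsilon$ of a measured state at which a difference quotient is available. Let $\hat f(y)$ be the last $d$ coordinates of the quotient at the nearest such state. Then $\|\hat f-f\|_I\le C\epsilon$. By (a), the numbers of trajectories and measurements are bounded by constant multiples of
$$\sum_{Q\in\mathcal P}(\ell_Q/\epsilon)^{n-1}\asymp S_f(\epsilon)\qquad\text{and}\qquad\sum_{Q\in\mathcal P}(\ell_Q/\epsilon)^n=(2D/\epsilon)^n.$$

(ii) Put $r=5\epsilon/L$. Suppose some $z\in I$ has distance greater than $r$ from all the trajectories used. Then $f$ and $f+h_{z,r}$ produce the same data, yet differ by more than $2\epsilon$ at $z$. This is impossible, so the $r$-neighborhoods of the trajectories cover $I$.

By (1), the trajectory from $y$ has length at most $Cw(y)$. Its $r$-neighborhood thus has volume at most $C\epsilon^{n-1}w(y)$. Moreover $w\asymp w(y)$ on this neighborhood, by (1) and because $w$ is $\Lambda$-Lipschitz and at least $\epsilon$. Each neighborhood therefore contributes at most $C\epsilon^{n-1}$ to $\int_Iw^{-1}$, which proves (ii).

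(iii) Run the learner on exact data from $f_0=\frac K2\mathbf e$. Choose $r=C\epsilon$ so that Lemma 4.6 with $s=1$ gives $\|g_\psi-f_0\|_I>2\epsilon$. The cube $I$ contains $\asymp\epsilon^{-n}$ disjoint balls of radius $r$. If there are fewer than half as many measurements as balls, some ball contains no initial state and no measured state. Take $\psi$ supported in that ball. By Lemma 4.5, $g_\psi$ produces the same data as $f_0$, a contradiction.

Finally, Lemmas 4.1 and 4.6 give $\rho^*(f_0,g_\psi)\le C\epsilon^2$. If $\sigma\ge C\epsilon^2$, exact data from $f_0$ are therefore admissible data from $g_\psi$, and no learner is $\epsilon$-accurate. ∎

**Remark 5.1.** By (9), the worst-case number of trajectories is of order $\epsilon^{-d}$ for $m=1$, of order $\epsilon^{-1}\log(1/\epsilon)$ for $m=2$, $d=1$, and of order $\epsilon^{1-md}$ otherwise. For a first-order $C^1$ field whose equilibria in $I$ are nondegenerate, the learner in (i) uses only $O(\epsilon^{1-d})$ trajectories if $d\ge2$, and $O(\log(1/\epsilon))$ if $d=1$. The bound obtained from [1, Lemma 5.4] is $O(\epsilon^{-2d})$.

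## Appendix A Metric entropy

All covering numbers in this appendix refer to the uniform norm. We use two known results.

**Lemma A.1 (Kolmogorov–Tikhomirov [7]).** *Let $\lambda\ge1$. The 1-Lipschitz functions on $[0,1]$ that vanish at 0 satisfy $\log N(1/\lambda)\le C\lambda$. Those whose derivative is also 1-Lipschitz satisfy $\log N(1/\lambda)\le C\lambda^{1/2}$.*

**Lemma A.2 (Temlyakov [8]; see also [9, (1.3)] and the text following it).** *Let $\mathcal W$ be the class of continuous functions on $\mathbb R^2$, $2\pi$-periodic in each variable, for which $W$ and the weak derivatives $\partial_1W$, $\partial_2W$, $\partial_1\partial_2W$ are bounded by 1. Then $\log N(1/\lambda;\mathcal W)\asymp\lambda\log^{3/2}\lambda$ as $\lambda\to\infty$.*

The cited theorem says that the $k$-th entropy number of the bivariate class $\mathbf W^r_\infty$ in $L_\infty$ is of order $k^{-r}(\log k)^{r+1/2}$ for $r>1/2$. We use $r=1$. That class is defined by $\|(E_1+\partial_1)(E_2+\partial_2)W\|_\infty\le1$, where $E_i$ averages over the $i$-th variable. This norm is equivalent to the one defining $\mathcal W$.

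Write points of $[0,1]^n$ as $(t,z)$ with $z\in[0,1]^{n-1}$. Let $\mathcal U_n$ be the class of real functions $U$ on $[0,1]^n$ with
$$U(0,z)=0,\qquad|\partial_tU|\le1,\qquad\operatorname{Lip}(\partial_tU)\le1.$$

**Lemma A.3.** *For $\lambda\ge1$, $\log N(1/\lambda;\mathcal U_n)\le CH_n(\lambda)$.*

*Proof.* For $n=1$ this is Lemma A.1. For $n=2$, the map $U\mapsto U\big(\frac{1+\cos t}2,\frac{1+\cos z}2\big)$ embeds $\mathcal U_2$ isometrically into $\mathcal W$, and Lemma A.2 applies.

Let $n\ge3$ and $J=\lceil\log\lambda\rceil$. Take the nested dyadic partitions of $[0,1]^{n-1}$, and let $\pi_lz$ be the center of the cell of side $2^{-l}$ containing $z$. Up to an error $C2^{-J}$, the value $U(t,z)$ equals
$$U(t,\pi_0z)+\sum_{l=1}^J\big(U(t,\pi_lz)-U(t,\pi_{l-1}z)\big).$$
Level $l$ involves $2^{l(n-1)}$ functions of $t$. Each vanishes at 0 and is $C2^{-l}$-Lipschitz. Encode each to accuracy $2^{-J-(J-l)/2}$, which takes $C2^{3(J-l)/2}$ bits by Lemma A.1. The total error is at most $C2^{-J}$. Since $n-1>3/2$, the total number of bits is at most
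$$C\sum_{l=0}^J2^{l(n-1)}2^{3(J-l)/2}\le C2^{J(n-1)}.$$
Rescaling $\lambda$ by a constant completes the proof. ∎

**Lemma A.4.** *For $\lambda\ge1$ there is a finite set $\Omega_\lambda\subset C_c^\infty((0,1)^n)$ with $\log|\Omega_\lambda|\ge cH_n(\lambda)$ such that, for distinct $\omega,\omega'\in\Omega_\lambda$,*
$$\|\partial_t^l\omega\|_{C^1}\le C\quad(0\le l\le m),\qquad\|\partial_t^{m-1}(\omega-\omega')\|_\infty\ge c/\lambda.$$

*Proof.* Fix $\chi\in C_c^\infty(0,1)$ equal to 1 on $[\frac13,\frac23]$. It suffices to find at least $2^{cH_n(\lambda)}$ smooth functions $U$ on $[0,1]^n$ such that:

- $U$ vanishes for $z$ near the boundary of $[0,1]^{n-1}$;
- $U$ and $\partial_tU$ are bounded by $C$ in $C^1$;
- any two of them differ by at least $c/\lambda$ at a point with $\frac13\le t\le\frac23$.

Indeed, let $\omega$ be $\chi(t)$ times the $(m-1)$-fold integral of $U$ in $t$, starting from 0. The Leibniz rule gives the required bounds, and $\partial_t^{m-1}\omega=U$ for $\frac13\le t\le\frac23$.

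For $n=1$, take $q=\lceil\sqrt\lambda\rceil$ and
$$U(t)=q^{-2}\sum_{i=q}^{2q-1}\sigma_i\chi(3qt-i),\qquad\sigma_i\in\{0,1\}.$$

For $n\ge3$, take $q=\lceil\lambda\rceil$ and
$$U(t,z)=q^{-1}\sum_{i\in\{0,\dots,q-1\}^{n-1}}\sigma_i\prod_{l=1}^{n-1}\chi(qz_l-i_l),\qquad\sigma_i\in\{0,1\}.$$

For $n=2$, take a sufficiently large integer $q\asymp\sqrt\lambda$. By Lemma A.2, $\mathcal W$ contains a $4/q$-separated set of cardinality at least $2^{cq\log^{3/2}q}$. Convolve its members with a standard mollifier supported in $B(0,1/q)$. Each changes by at most $\sqrt2/q$. We obtain a $1/q$-separated set $\mathcal W_q\subset\mathcal W$ of the same cardinality, consisting of smooth functions with $|\partial_1^2W|\le Cq$. For arbitrary $W_0,\dots,W_{q-1}\in\mathcal W_q$, put
$$U(t,z)=q^{-1}\sum_{i=0}^{q-1}\chi(qz-i)\,W_i(6\pi t,6\pi qz).$$
The summands have disjoint supports, so $U$, $\partial_tU$, $\partial_zU$, $\partial_t\partial_zU$ and $\partial_t^2U$ are all bounded by $C$. As $t$ and $qz-i$ range over $[\frac13,\frac23]$, both arguments of $W_i$ run through a full period. Distinct choices therefore differ by at least $q^{-2}\asymp1/\lambda$ at such a point. The logarithm of the number of choices is at least $cq^2\log^{3/2}q\asymp H_2(\lambda)$. ∎

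## Appendix B Proofs

### B.1 Proof of Theorem 4.1(iii)

Put $M=K+LD$, so that $|f|\le M$ on $I$ for all $f\in\mathcal L$.

*Upper bound.* Let $\rho(f,g)\le\delta$ and $\eta=\|f-g\|_I=|f(x_0)-g(x_0)|>0$ with $x_0\in I$. By part (i), $\eta\to0$ uniformly as $\delta\to0$. If $V\in\{M/2,M\}$ and $|f(x_0)|\le V$, then (6) with $t=\eta/(2LV)$ gives
$$\eta^2\le(8+o(1))LV\delta.$$
This settles the case $d\ge2$, and also the case $d=1$ with $|f(x_0)|\le M/2$.

Now let $d=1$ and $|f(x_0)|>M/2$. After reflecting the line and exchanging $f$ and $g$ if necessary, we have $g(x_0)=f(x_0)+\eta$ and $f(x_0)\ge M/3$. Put $r=\eta/(2L)$ and $p=\max\{-D,x_0-r\}$. For small $\eta$ and $\xi\in[p,x_0+r]$,
$$M/4\le f(\xi)\le M+\eta,\qquad(g-f)(\xi)\ge\eta-2L|\xi-x_0|\ge0.$$
The solution $x$ of $f$ starting at $p$ reaches $x_0+r$ at a time $t=O(\eta)$. Set
$$E=\int_0^t(g-f)(x(u))\,du=\int_p^{x_0+r}\frac{g-f}{f}\,d\xi.$$

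If $p=x_0-r$, then $E\ge\eta^2/(2L(M+\eta))$, whereas $E\le(2+Lt)\delta$ by (4).

If $p=-D$, then $E\ge\eta^2/(4L(M+\eta))$. In this case every solution $\tilde x$ of $g$ starting in $I$ has $\tilde x(0)\ge x(0)$. Identity (5) therefore gives $E\le(1+Lt)\sup|x-\tilde x|$, and so $E\le(1+Lt)\delta$.

In both cases $\eta^2\le(4+o(1))LM\delta$.

*Lower bound.* For small $r>0$, define
$$b(u)=L(r-D-u)_+,\qquad a(u)=K+L(-u)_+-b(u),\qquad f_\pm(x)=a(x_1)e_1\pm b(x_1)e'.$$
Here $e_1,e_2,\dots$ is the standard basis, with $e'=e_1$ if $d=1$ and $e'=e_2$ if $d\ge2$. The function $a$ is nonincreasing and at least $K$. It equals $M-Lr$ on $(-\infty,r-D]$, and $b$ vanishes off this half-line. Hence $f_\pm\in\mathcal L$, and $\eta:=\|f_+-f_-\|_I=2Lr$.

Along any solution of $f_\pm$ from $I$, the coordinate $x_1$ increases, with $\dot x_1\ge M-2Lr$ wherever $b(x_1)\ne0$. Thus
$$\int_0^Tb(x_1(t))\,dt\le\frac\Delta2,\qquad\Delta:=\frac{Lr^2}{M-2Lr}=(1+o(1))\frac{\eta^2}{4LM}.$$
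Let $x^\pm$ be the solutions of $f_\pm$ from a common point $p\in I$.

If $d=1$, monotonicity of $a$ gives $\frac d{dt}|x^+-x^-|\le b(x^+)+b(x^-)$ almost everywhere. Hence $\rho(f_+,f_-)\le\Delta$.

If $d\ge2$, the two solutions coincide when $p_1\ge r-D$. Otherwise $|p_2|\le\sqrt{2Dr}$ and $x^+(t)-x^-(t)\in[0,\Delta]e_2$. The translate $x^-+\frac\Delta2e_2$ is then a solution of $f_-$ within $\Delta/2$ of $x^+$. Its initial point has squared norm at most $D^2+\Delta\sqrt{2Dr}+\Delta^2/4$, so it lies within $o(\Delta)$ of $I$. By (1), moving this point into $I$ changes the solution by $o(\Delta)$. The same argument applies with the signs exchanged, so $\rho(f_+,f_-)\le(1+o(1))\Delta/2$.

In all dimensions we have shown $\rho(f_+,f_-)\le(1+o(1))\eta^2/(\kappa_dLM)$. Since $\eta=2Lr$ takes every small positive value, the lower bound follows. ∎

### B.2 Proof of Lemma 5.2

Let $Z$ denote the supremum in the statement. We encode each $f\in\mathcal F$ with at most $CZ$ bits.

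Take the partition $\mathcal P$ of Lemma 5.1 with $\hat w_Q=w(c_Q)$, and put $\lambda_Q=\max\{1,\ell_Q/\epsilon\}$. By (a),
$$|\mathcal P|\le\sum_{Q\in\mathcal P}H_n(\lambda_Q)\le CZ.$$
First record $\mathcal P$, using one bit for each of the at most $2|\mathcal P|$ cubes examined.

Next, for each $(n-1)$-dimensional face of each $Q\in\mathcal P$, let $\zeta$ be its standard affine parametrization by $[0,1]^{n-1}$. Put
$$U(t,z)=\frac{\phi_f^{2Tt}\zeta(z)-\zeta(z)}{\ell_Q},\qquad\text{so that}\qquad\partial_tU=\frac{2T}{\ell_Q}F\big(\phi_f^{2Tt}\zeta(z)\big).$$
By (1) and (a), the speed along these trajectories is at most $C\ell_Q$, and the map $(t,z)\mapsto\phi_f^{2Tt}\zeta(z)$ is $C\ell_Q$-Lipschitz on $[0,1]^n$. Hence every coordinate of $U$ belongs to $C\,\mathcal U_n$. By Lemma A.3, $CH_n(\lambda_Q)$ bits determine $U$ to within $1/(2\lambda_Q)$. Recording these bits for all faces completes the code.

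Suppose $f$ and $g$ have the same code. Then
$$|\phi_f^tz-\phi_g^tz|\le\epsilon\qquad\text{for }z\in\partial Q,\ Q\in\mathcal P,\ 0\le t\le2T.$$
Given $y\in I$, use (b) to find such a point $z$ and a time $u\in[0,\tau]$ with $|y-\phi_f^uz|\le\epsilon$. Then $|y-\phi_g^uz|\le2\epsilon$. For $0\le t\le T$, (1) gives
$$|\phi_f^ty-\phi_g^ty|\le e^{\Lambda T}\epsilon+|\phi_f^{t+u}z-\phi_g^{t+u}z|+2e^{\Lambda T}\epsilon\le C\epsilon.$$
Thus $\rho(f,g)\le C\epsilon$, and one representative for each code gives the required covering. ∎

### B.3 Proof of Lemma 5.3

We first construct flow boxes. Let $O_i$ be an orthogonal matrix with first column $F_0(p_i)/v_i$, and define
$$\Gamma_i(t,z)=\phi_{f_0}^{\vartheta t}\big(p_i+\vartheta v_iO_i(0,z)\big),\qquad(t,z)\in[0,1]^n.$$
The field $F_0$ is affine, with linear part $A$ of norm at most 1. Therefore
$$\partial_t\Gamma_i=\vartheta e^{\vartheta tA}\big(F_0(p_i)+\vartheta v_iAO_i(0,z)\big),\qquad\partial_{z_l}\Gamma_i=\vartheta v_ie^{\vartheta tA}O_ie_{l+1}.$$
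For small $\vartheta\le\min\{1,T\}$, it follows that
$$\|\nabla\Gamma_i-\vartheta v_iO_i\|\le C\vartheta^2v_i\le\tfrac12\vartheta v_i.$$
Since the cube is convex, $\Gamma_i$ is a smooth embedding with $\|\nabla\Gamma_i^{-1}\|\le2/(\vartheta v_i)$. Its image lies in $B(p_i,2\sqrt n\,\vartheta v_i)$.

Choose $\omega_i\in\Omega_{v_i/\epsilon}$ from Lemma A.4, independently for each $i$. For a small constant $a>0$, put
$$\psi=a\sum_iv_i\,\omega_i\circ\Gamma_i^{-1},$$
where each summand is extended by zero. On the image of $\Gamma_i$,
$$X^l\psi=a\vartheta^{-l}v_i\,(\partial_t^l\omega_i)\circ\Gamma_i^{-1}.\tag{11}$$
The images are disjoint and $v_i\le C$, so $\|X^l\psi\|_{C^1}\le Ca$ for $0\le l\le m$, with $C$ depending on $\vartheta$. Fix $a$ so small that Lemma 4.5 applies, $\operatorname{Lip}(g_\psi)\le L$ and $|g_\psi-f_0|\le K-|f_0|$. Then $g_\psi\in\mathcal L$.

Let $\psi$ and $\psi'$ come from different choices, say $\omega_i\ne\omega_i'$, and let $\Theta$ and $\Theta'$ be the associated diffeomorphisms. By Lemma A.4 and (11), there is $(t,z)$ with
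$$\big|X^{m-1}(\psi-\psi')(\Gamma_i(t,z))\big|\ge c\epsilon.$$
The point $y=\Gamma_i(0,z)\in I$ lies outside the supports of $\psi$ and $\psi'$, so both diffeomorphisms fix it. Lemma 4.5 now gives
$$|\phi_{g_\psi}^{\vartheta t}y-\phi_{g_{\psi'}}^{\vartheta t}y|=\big|\Theta(\Gamma_i(t,z))-\Theta'(\Gamma_i(t,z))\big|\ge c\epsilon.$$
Since $\rho\asymp\rho^*$ by Lemma 4.1, the functions $g_\psi$ are $c\epsilon$-separated in $\rho$. The logarithm of their number is $\sum_i\log|\Omega_{v_i/\epsilon}|\ge c\sum_iH_n(v_i/\epsilon)$. ∎
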